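\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\PG}{P_{\mathcal G}}
\newcommand{\HP}{H(\mathcal P)}

\title{Tree-based Group Key Management with Constant Redundancy:\\ A Sharp Bound for Joins and a Scheme for Withdrawals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a binary key tree, the average cost $l$ of a withdrawal is at least the entropy $H$ of the normalized withdrawal probabilities. For large trees grown by joins with the first algorithm of Sel\c{c}uk and Sidhu, Sakai and Yamamoto bounded $l-H$ by about $0.44\log(P_{\max}/P_{\min})+3.65$. We prove that every tree grown by joins with this algorithm satisfies $l<H+3\log(4/3)\approx H+1.245$, whatever its size and probabilities, and that this constant is the best possible. Withdrawals can destroy both bounds. We therefore give a new scheme that keeps $l<H+1.1$ under arbitrary joins and withdrawals. Counting all restructuring, and amortizing from the empty group, it updates $\log(1/p)+O(1)$ keys when a member of normalized probability $p$ withdraws. If $P_{\max}/P_{\min}$ is bounded, its amortized cost per join is constant.
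\end{abstract}

\section{Introduction}

A group that multicasts over a public network protects its messages with a common key, which has to be replaced at every change of membership. The Logical Key Hierarchy (LKH) of Wallner, Harder and Agee \cite{Wallner} and Wong, Gouda and Lam \cite{Wong} makes this cheap by arranging auxiliary keys in a tree. Poovendran and Baras \cite{PB} related the average withdrawal cost $l$ to the entropy $H$ of the withdrawal probabilities. We call $l-H$ the \emph{redundancy} of the tree.

Sel\c{c}uk and Sidhu \cite{SS} gave a rule that inserts a new member without rearranging the others, and proved that $l$ is at most about $1.44H+0.67$. Sakai and Yamamoto \cite{SY} reduced the coefficient of $H$ to one. Their bound is stated for large trees, it grows with the ratio $P_{\max}/P_{\min}$ of the extreme probabilities, and its proof covers trees built by joins alone.

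This paper strengthens their theorem in two ways.
\begin{itemize}
\item For trees built by joins, the supremum of the redundancy of the same rule is exactly $3\log(4/3)\approx1.245$ (Theorems \ref{upper} and \ref{lower}). No condition on the size or the probabilities is needed.
\item For arbitrary joins and withdrawals, a new scheme keeps the redundancy below $1.1$. Its amortized withdrawal cost, including all restructuring, exceeds the self-information of the departing member by at most a constant. For bounded $P_{\max}/P_{\min}$ its amortized joining cost is constant (Theorem \ref{dynamic}), whereas the rules in \cite{SS,SY} renew a whole path from the root to a leaf.
\end{itemize}

Several other works are close to the second result. Golin et al.\ \cite{Golin} maintain search trees with an $O(1)$ redundancy when weights change by one unit at a time. Seddighin and Seddighin \cite{Sedd} maintain an optimal code under arbitrary insertions and deletions in sublinear time; they measure computation rather than key updates. Shangguan, Yaish and Malkhi \cite{HMT} combine a periodically rebuilt Huffman tree with an overflow tree and evaluate it on real workloads. For unweighted contributory key agreement among $n$ members, Mao et al.\ \cite{JET} obtain $O(\log\log n)$ average joining time by holding newcomers near the root and moving them in batches. We use this last idea.

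We work in the setting of \cite{SY}. The channel is public and noiseless, a trusted server generates all keys, and cost is measured by the number of keys updated. A departed member must be unable to read later messages (forward security), and a new member must be unable to read earlier ones (backward security).

Section II recalls the Sel\c{c}uk--Sidhu scheme, and Section III determines its worst-case redundancy. Section IV presents the new scheme, whose analysis is in the appendix. Section V compares the results with two other insertion rules. Logarithms have base 2, and constants in $O(\cdot)$ are absolute.

\section{Sel\c{c}uk--Sidhu Scheme}

A \emph{key tree} for a group $\mathcal G$ is a rooted tree whose leaves are the members and whose internal nodes have two children. Every node carries a key, known to the members below it. We identify a node with the subtree rooted there.

Each member $M$ has a fixed withdrawal probability $P_M>0$, also called its weight. The weight $P_X$ of a node $X$ is the sum of the weights of its members. We write $\PG$, $P_{\max}$ and $P_{\min}$ for the total, largest and smallest weight in the group, and $\mathcal P=\{P_M/\PG\}$ for the normalized distribution. With $d_M$ the depth of $M$, the average normalized withdrawal cost and the entropy are
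\[
l=\sum_{M\in\mathcal G}\frac{P_M}{\PG}\,d_M,\qquad
\HP=\sum_{M\in\mathcal G}\frac{P_M}{\PG}\log\frac{\PG}{P_M}.
\]
The source coding theorem gives $l\ge\HP$. No scheme can guarantee a redundancy bounded by a constant smaller than $1$, as two members of weights $1$ and $\varepsilon\to0$ show.

The operation $\mathrm{Insert}(M,X)$ replaces the subtree $X$ by a new node with children $X$ and $M$.

\medskip
\noindent\textbf{Algorithm 1} \cite{SS}. To add a member $M$, start with $X$ at the root.
\begin{enumerate}
\item When $X$ is a leaf, perform $\mathrm{Insert}(M,X)$ and stop.
\item When neither child of $X$ is heavier than $M$, perform $\mathrm{Insert}(M,X)$ and stop.
\item Otherwise move $X$ to its lighter child and repeat from Step 1.
\end{enumerate}
\medskip

We allow ties in Step 3 to be broken arbitrarily. A tree is \emph{grown} if it results from a single leaf by repeated use of Algorithm 1. Sakai and Yamamoto \cite[Theorem 4]{SY} proved that a sufficiently large grown tree satisfies
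\begin{equation}\label{old}
l<\HP+(K_1-1)\log\frac{P_{\max}}{P_{\min}}+\log\Bigl(1-\frac{P_{\max}}{\PG}\Bigr)+K_3,
\end{equation}
where $K_1\approx1.44$ and $K_3\approx3.65$.

\section{Exact Analysis of Sel\c{c}uk--Sidhu Scheme}

When a root is created, its two sides hold the former tree and a single leaf. As long as it remains the root, each later member enters one side, and Algorithm 1 treats that side as if it were the whole tree. By induction, every subtree of a grown tree is grown, with its members in their original order of arrival.

For a subtree $X$, let $\lambda_X$ be the weight of its latest member, and put
\[
m_X=\min\{\lambda_X,\;P_X-\lambda_X\}\le P_X/2.
\]
The proof of (\ref{old}) bounds the difference between sibling weights by $P_{\max}$. We need a local bound instead.

\begin{lem}\label{sib}
Let $X$ and $S$ be the children of the root of a grown tree. Suppose that $S$ is not a leaf and $P_S\ge P_X$.
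\begin{enumerate}
\item[(a)] If a member has entered the side of $S$ since the root was created, then $P_S-P_X\le m_S$.
\item[(b)] Otherwise the earliest member $Z$ of $X$ satisfies $P_S\le2P_Z$, and $Z$ is either $X$ itself or a child of $X$.
\end{enumerate}
In both cases $P_S\le2P_X$.
\end{lem}

\begin{IEEEproof}
(a) Let $x\le P_X$ be the weight on the side of $X$ when the latest member of $S$ arrived. Step 3 chose the side of $S$, so $P_S-\lambda_S\le x$. Step 2 did not apply, so $\lambda_S<x$. Hence $P_S-P_X$ is at most $\lambda_S$ and at most $P_S-\lambda_S$.

(b) Here $S$ has not changed since the root was created. As $S$ is not a leaf, the root was created by $\mathrm{Insert}(Z,S)$ in Step 2, and so $P_S\le2P_Z$. The other members of $X$ therefore have total weight at most $P_Z$. The first of them, if there is one, becomes the sibling of $Z$. Each later one is strictly lighter than $Z$ and finds the sibling of $Z$ strictly lighter than $Z$, so it enters that sibling. Thus $Z$ stays a child of $X$.

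The last assertion follows from $m_S\le P_S/2$ in (a) and from $P_Z\le P_X$ in (b).
\end{IEEEproof}

For a tree $T$, let $R(T)$ be $P_T$ times its redundancy. Then $R$ vanishes on leaves. If $T$ has children $X$ and $S$, the definitions give
\begin{equation}\label{rec}
R(T)=R(X)+R(S)+g(P_X,P_S),\qquad
g(a,b)=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}.
\end{equation}
Define
\[
\delta=g(2,1)=5-3\log3,\qquad K=1+\delta=3\log\tfrac43=1.2451\ldots
\]
The recursion (\ref{rec}) and the following estimates are standard; compare \cite[Lemmas 1 and 2]{Szew}.

\begin{lem}\label{gl}
For $a\ge b>0$, we have $g(a,b)\le(a-b)^2/(a+b)\le a-b$. If also $a\le2b$, then $g(a,b)\le\delta(a-b)$.
\end{lem}

\begin{IEEEproof}
With $\theta=(a-b)/(a+b)$, Taylor expansion gives
\[
g(a,b)=(a+b)\sum_{k\ge1}\frac{\log e}{2k(2k-1)}\,\theta^{2k}.
\]
The coefficients are positive and sum to one, which proves the first claim. The series also shows that $g(a,b)/(a-b)$ is an increasing function of $\theta$. Its value at $\theta=1/3$ is $\delta$.
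\end{IEEEproof}

Put $D(T)=KP_T-R(T)$. We want to show that $D\ge0$. As in the analysis of Fano codes \cite{KLMM,Szew}, the induction needs a stronger hypothesis. Here the extra term depends on the order of arrival: it is a reserve that pays for the imbalance which the latest member may cause higher up.

\begin{lem}\label{pot}
Every grown tree $T$ satisfies $D(T)\ge2m_T^2/P_T$.
\end{lem}

\begin{IEEEproof}
We use induction on the number of members. A leaf has $D(T)=KP_T$ and $m_T=0$. Otherwise let $X$ be the child of the root that contains the latest member, and let $S$ be the other child. Write
\[
x=P_X,\quad s=P_S,\quad W=x+s,\quad\lambda=\lambda_T,\quad u=x-\lambda.
\]
By (\ref{rec}), $D(T)=D(X)+D(S)-g(x,s)$. By induction, $D\ge0$ on all proper subtrees. Since $m_T\le\lambda$ and $m_T\le W/2$, it suffices to prove one of
\[
D(T)\ge m_T,\qquad D(T)\ge\lambda,\qquad D(T)\ge2\lambda^2/W.
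\]
If $X$ is not a leaf, the latest member passed the root by Step 3, and therefore
\begin{equation}\label{pass}
u\le s,\qquad\lambda<s.
\end{equation}
If $X$ is a leaf, then $m_T=\min\{x,s\}$. In either event $m_T\le\min\{x,s\}$.

\emph{Case 1: a child of the root is a leaf.} Let $z$ be its weight and $y$ the weight of the other child. If both children are leaves, choose $z\ge y$. When $z\ge y$, Lemma \ref{gl} gives $D(T)\ge Kz-(z-y)\ge y$. When $z<y$, Lemma \ref{sib} gives $y\le2z$, so $D(T)\ge Kz-\delta(y-z)\ge z$. Thus $D(T)\ge\min\{x,s\}\ge m_T$.

In the remaining cases neither child is a leaf, so (\ref{pass}) holds. Let $T^-$ be the tree before the last join. It has the same root, whose children are $S$ and a subtree $X^-$ of weight $u$. Lemma \ref{sib} applied to $T^-$ gives $s\le2u$.

\emph{Case 2: $x\ge s$ and $\lambda\le u$.} Here $m_X=\lambda$. By (\ref{pass}), $x-s\le\lambda$ and $x\le2s$, and the latter means $2/x\ge3/W$. Hence
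\[
D(T)\ge\frac{2\lambda^2}{x}-\frac{(x-s)^2}{W}\ge\frac{2\lambda^2}{W}.
\]

\emph{Case 3: $x\ge s$ and $\lambda>u$.} The latest member is heavier than $X^-$, so it was inserted at $X^-$ and is a child of $X$. We have $u<\lambda<s\le2u$, $s\le x\le2s$ and $x-s<u$. Applying Lemma \ref{gl} at $X$ and at the root,
\[
D(T)\ge K\lambda-\delta(\lambda-u)-\delta(x-s)\ge\lambda.
\]

\emph{Case 4: $x<s$.} Suppose first that a member has entered the side of $S$ since the root was created. Lemma \ref{sib}(a) applied to $T^-$ gives $m_S\ge s-u=(s-x)+\lambda$. Therefore
\[
D(T)\ge\frac{2m_S^2}{s}-\frac{(s-x)^2}{W}
\ge\frac{2(s-x)^2+2\lambda^2-(s-x)^2}{W}\ge\frac{2\lambda^2}{W}.
\]
Otherwise Lemma \ref{sib}(b) applies to $T$. The children of $X$ are then its earliest member, of weight $z$, and a subtree of weight $y\ge\lambda$, where $z+y=x<s\le2z$. In particular $y<z$, $s\le2x$ and $s-x\le z$. Hence
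\[
D(T)\ge Kz-(z-y)-\delta(s-x)\ge y\ge\lambda.
\]
This covers all cases.
\end{IEEEproof}

\begin{thm}\label{upper}
For every sequence of joins with arbitrary positive weights, the tree grown by Algorithm 1 satisfies
\[
l<\HP+3\log\tfrac43 .
\]
\end{thm}

\begin{IEEEproof}
For one member, $l=\HP=0$. Otherwise $m_T>0$, and Lemma \ref{pot} gives $R(T)<KP_T$.
\end{IEEEproof}

The constant cannot be lowered, even for large groups.

\begin{thm}\label{lower}
For every $\eta>0$ there are fixed values $0<P_{\min}\le P_{\max}\le1$, and arbitrarily long sequences of joins with these extreme weights, for which Algorithm 1 gives
\[
l>\HP+3\log\tfrac43-\eta
\]
under every tie-breaking rule.
\end{thm}

\begin{IEEEproof}
Scaling all weights changes nothing, so we may ignore the condition $P_{\max}\le1$. Write $(A,B)$ for the tree with children $A$ and $B$, in either order, and denote a leaf by its weight.

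Suppose that a tree has $2^a$ nodes at depth $a$, all of weight $t$, and that $2^a$ members of a common weight $w<t$ join. Step 2 never applies at a depth smaller than $a$, and Step 3 divides the arrivals evenly at every node of such a depth. So each of the $2^a$ subtrees receives exactly one new member.

Two rounds of this kind with $w=1$ turn every copy of $(1,1)$ first into $((1,1),1)$ and then into $((1,1),(1,1))$. By induction, $2^k$ members of weight $1$ produce the perfect tree of depth $k$.

Fix $0<\varepsilon<1$. Let $T_0$ be a leaf of weight $1$, and define
\[
T_{i+1}=\bigl((T_i,T_i),(t_i,\varepsilon)\bigr),\qquad t_i=P_{T_i}.
\]
Suppose that $i<k$ and the tree has $2^{k-i}$ copies of $T_i$ at depth $k-i$. A round of $2^{k-i-1}$ members of weight $t_i$ turns each $(T_i,T_i)$ into $((T_i,T_i),t_i)$. A round of weight $\varepsilon$ then turns each of these into $T_{i+1}$. Thus for all $k\ge j$ we can grow a tree consisting of $2^{k-j}$ copies of $T_j$ at depth $k-j$. By (\ref{rec}), its redundancy is $R(T_j)/t_j$, and
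\[
R(T_{i+1})=2R(T_i)+g(t_i,\varepsilon)+g(2t_i,t_i+\varepsilon).
\]
As $\varepsilon\to0$, we have $t_i\to3^i$, and the sum of the last two terms tends to $(1+\delta)3^i=K3^i$. Hence $R(T_j)/t_j\to K(1-(2/3)^j)$. Choose $j$ large and then $\varepsilon$ small. The extreme weights do not depend on $k$.
\end{IEEEproof}

\section{Extension to Joins and Withdrawals}

Suppose that a withdrawal simply removes a leaf and contracts its parent. Start from a perfect tree of $2^k$ equal members. Keep one member, and one more from each of the $k$ subtrees hanging from its path, and let all others withdraw. The remaining $n=k+1$ members have $l\ge n/2$, while $\HP=\log n$. So neither (\ref{old}) nor Theorem \ref{upper} survives withdrawals. The tree has to be restructured, and the cost of doing so has to be counted.

Call the set of members below an internal node a \emph{subgroup}. When a key tree $T$ is replaced by $T'$, subgroups common to both keep their keys. Each other subgroup of $T'$ receives a fresh key, sent under the keys of its two children. The \emph{cost} of the change is the number of fresh keys. A member can thus decrypt only keys of subgroups that contain it, which gives forward and backward security as in the LKH scheme. Without restructuring, the joining of $M$ costs $d_M$ and its withdrawal costs $d_M-1$. (The count $d_M$ in \cite{SY} includes the discarded key of the parent.) The cost obeys the triangle inequality, so a change may be analyzed in steps.

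We describe the key tree by a \emph{skeleton}, a binary tree in which leaves may be vacant. The key tree is obtained by deleting all subtrees without members and contracting nodes with one child. This increases no depth. The cost of a change is at most the number of skeleton nodes that are created or whose member set changes. The \emph{chain} of a sequence of trees has the first tree as one child and the chain of the rest as the other. The chain of a single tree is that tree.

The \emph{class} of a member is $r(M)=\lfloor\log P_M\rfloor$. Let $\Lambda=\lfloor\log\PG\rfloor$, with $\Lambda=-\infty$ for the empty group. Let $b_r$ be the least number in $\{1,2,4,\dots\}$ with $64b_r\ge\Lambda-r$. The skeleton has the following parts.

\begin{itemize}
\item \emph{Blocks.} A block of type $(r,b)$ is a perfect tree with $b$ leaves, initially all occupied by members of class $r$. Its \emph{capacity} is $b2^r$, and its \emph{threshold} is $\tau=r+128b$. It is \emph{sparse} if more than $b/256$ of its leaves are vacant.
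\item \emph{The forest.} A \emph{bundle} of capacity $c$ is either a block of capacity $c$ or a node whose children are two bundles of capacity $c/2$. The blocks are kept in bundles $F_1,F_2,\dots$ of strictly decreasing capacities.
\item \emph{The waiting tree.} The members of class $r$ that are in no block wait on a stack, stored as a chain with the top member first. The nonempty stacks are listed by decreasing class, and a tree $Q$ holds this list.
\end{itemize}
The skeleton is the chain of $F_1,\dots,F_{10},Q,F_{11},F_{12},\dots$, with $Q$ last if there are at most ten bundles. Lemmas \ref{forest} and \ref{list} in the appendix specify how the forest and $Q$ are updated.

\medskip
\noindent\textbf{Algorithm B.} When a member $M$ joins or withdraws, do the following.
\begin{enumerate}
\item If $M$ joins, push it on the stack of its class. If $M$ withdraws, remove it from its stack, or make its leaf vacant if it is in a block. Update $\Lambda$.
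\item While there is a sparse block with $\tau\ge\Lambda$, take one with the largest $\tau$, delete it from the forest, and push its members on the stack of their class.
\item While the stack of some class $r$ holds at least $b_r$ members, pop $b_r$ of them, form a block of type $(r,b_r)$, and add it to the forest.
\end{enumerate}
\medskip

A sparse block is thus left alone as long as it lies too deep for its own vacancies to pay for its removal. The main point of the analysis is that all such blocks together have negligible capacity, however $\PG$ fluctuates.

\begin{thm}\label{dynamic}
Apply Algorithm B to any finite sequence of joins and withdrawals with arbitrary positive weights, starting from the empty group.
\begin{enumerate}
\item[(i)] After every operation that leaves the group nonempty,
\[
l<\HP+1.1,\qquad d_M<\log\frac{\PG}{P_M}+3.01\quad\text{for all }M\in\mathcal G.
\]
\item[(ii)] For an absolute constant $\kappa$, the total cost is at most
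\[
\sum_{\text{withdrawals}}\Bigl(\log\frac{\PG}{P_M}+\kappa\Bigr)
+\sum_{\text{joins}}\kappa\log\log\frac{4P_{\max}}{P_M}.
\]
Each term refers to the group just before $M$ withdraws or just after $M$ joins.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

For bounded $P_{\max}/P_{\min}$, this is optimal up to an additive constant per operation, in the following sense.

\begin{cor}
Fix a pattern of $t$ joins and withdrawals starting from the empty group, and fix the weights of the joining members, all within a factor $\gamma$ of each other. Suppose that, given the past, each withdrawing member is drawn from the current distribution $\mathcal P$. Let $E$ be the expected sum of the values of $\HP$ just before the withdrawals. Then Algorithm B has expected cost at most $E+O(t\log\log4\gamma)$, and every online scheme that maintains a binary key tree has expected cost at least $E-t$.
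\end{cor}

\begin{IEEEproof}
The upper bound follows by taking expectations in Theorem \ref{dynamic}(ii). For the lower bound, a tree on $n\ge2$ members has $n-1$ subgroups, of which $d_M$ contain $M$. After $M$ withdraws there are $n-2$ subgroups, so at least $d_M-1$ of them are new. The conditional expected cost is therefore at least $l-1\ge\HP-1$. This bound is trivial for $n=1$.
\end{IEEEproof}

\section{Comparison with Other Insertion Rules}

We show that two natural alternatives to Algorithm 1 admit no bound like Theorem \ref{upper}, even for joins alone. In both examples $P_{\min}$ tends to zero, so there is no conflict with the theorems of \cite{SY}.

Algorithm 3 of \cite{SY} lowers the joining cost by using $P_M+1$ in place of $P_M$ in Step 2. Given $n\ge2$ members of weight $1/n$, it inserts each of them at the root. Hence $l\ge n/2$, while $\HP=\log n$.

The second rule of Sel\c{c}uk and Sidhu inserts $M$ at a node $X$ minimizing $(d_X+1)P_M+P_X$, where $d_X$ is the depth of $X$. It has the smallest withdrawal cost in the simulations of \cite{SY}, but its worst case is poor. Let $k\ge4$, and let $2^k$ members of weight $1$ join. A node with at least three members is always a worse choice than its shallowest leaf, and a node with two members gives the same shape as either child. So the result is a perfect tree.

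Now let $N=k^22^k$ members of weight $1/(4k)$ join. The first is inserted at a leaf and forms a subtree $Y$ at depth $k+1$. All the others enter $Y$: some leaf of $Y$ has value at most $(k+3+\log N)/(4k)\le1$, while every node outside $Y$ has value above $1$. The members of $Y$ have average depth at least $k+1+\log N\ge2k$ and carry a fraction $k/(k+4)$ of the weight. Since $\HP\le k+\log(k^2+1)$, we obtain $l\ge(2-o(1))\HP$, and the redundancy is unbounded.

Algorithm B has its own limitations. Its cost bounds are amortized, so a single operation may be expensive. We have not optimized $\kappa$, which is large, and we make no claim about performance at practical group sizes.

\appendix[The Proof of Theorem \ref{dynamic}]

Let $C$ be the total capacity of all blocks, and let $V=\sum_{M\in\mathcal G}2^{r(M)}$. For a nonempty group, $V\le\PG<2V$. The first two lemmas adapt binomial queues \cite{Vui} and finger trees \cite{GMPR} to our cost measure.

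\begin{lem}\label{forest}
A block of capacity $c$ can be added to or deleted from the forest at cost $O(1+\log(C/c))$, not counting the nodes inside the block. Here $C$ includes the block.
\end{lem}

\begin{IEEEproof}
All capacities are powers of two, so at most $1+\log(C/c)$ of the $F_i$ have capacity at least $c$. Collect these bundles. For an addition, put the new block in the collection. For a deletion, discard the block and its ancestors in its bundle, and replace that bundle by the at most $\log(C/c)$ bundles hanging from this path. Then link bundles of equal capacity in pairs until all capacities differ. Each link creates one node and reduces the number of bundles by one, so there are $O(1+\log(C/c))$ links.

The nodes of the new outer chain correspond to suffixes of its sequence. At most $11$ suffixes contain $Q$, and at most $1+\log(C/c)$ others contain a bundle of capacity at least $c$. Every remaining suffix consists of unchanged bundles. It was already a node of the old skeleton unless it starts with one of the old $F_1,\dots,F_{10}$.
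\end{IEEEproof}

\begin{lem}\label{list}
An initially empty list can be held in a skeleton $Q$ so that its $p$th entry has depth at most $3\log p+6$, and an insertion or deletion at position $p$ has amortized cost $O(1+\log p)$, not counting nodes inside the entries.
\end{lem}

\begin{IEEEproof}
We use the following facts about 2--3 trees \cite[Ch.~4]{AHU}. A 2--3 tree with a sequence of $m$ entries at its leaves has height at most $\log m$. Insertion, deletion, splitting and concatenation create, or change the children or leaf set of, $O(1+\log m)$ nodes. We represent a ternary node by two binary nodes.

Pad the list with infinitely many vacant entries, which cost nothing and need not be stored. Cut it into consecutive segments $Q_0,Q_1,\dots$, hold each in a 2--3 tree, and let $Q$ be their chain. Put $\beta_k=|Q_0|+\dots+|Q_k|$, and start with $\beta_k=2^{k+2}$. An update is performed in the segment containing its position. After the $t$th update, for each $k$ such that $2^k$ divides $t$, restore $\beta_k=2^{k+2}$ by concatenating $Q_k$ and $Q_{k+1}$ and splitting the result.

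An update changes each $\beta_k$ by at most one, so $3\cdot2^k\le\beta_k\le5\cdot2^k$ at all times. These ranges are disjoint, so restoration is always possible. If position $p$ lies in $Q_k$, then $k\le\log p$. Its depth is at most $k+1+2\log(5\cdot2^k)\le3k+6$, and an update there costs $O(k+1)$. The restorations during $t$ updates cost $\sum_k\lfloor t/2^k\rfloor\,O(k+1)=O(t)$.
\end{IEEEproof}

The root of $Q$ has depth at most $11$. Hence pushing or popping $j$ members on the stack at position $p$ has amortized cost
\begin{equation}\label{stack}
O(j+1+\log p).
\end{equation}
No member has class above $\Lambda$, so the stack of class $r$ has position $p\le\Lambda-r+1$.

\begin{lem}\label{cap}
At all times and for every integer $x$, the blocks with threshold at most $x$ have total capacity at most $2^{x-60}$.
\end{lem}

\begin{IEEEproof}
Fix a type $(r,b)$, with threshold $\tau$, and consider a moment when a block of this type has just been formed. Then $\Lambda\le r+64b=\tau-64b$. Since Step 2 has finished, no block of this type is sparse. So the blocks of this type have total capacity at most
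\[
\tfrac{256}{255}V<2^{\Lambda+2}\le2^{\tau-64b+2}.
\]
This total increases only at such moments, so it never exceeds $2^{\tau-64b+2}$. A type is determined by $(\tau,b)$. Summing over $\tau\le x$ and $b\ge1$ gives at most $2^{x+3}\sum_{b\ge1}2^{-64b}\le2^{x-60}$.
\end{IEEEproof}

After Step 2, every sparse block has threshold below $\Lambda$. Thus, for a nonempty group, during Step 3 and between operations,
\begin{equation}\label{C}
C\le\tfrac{256}{255}V+2^{\Lambda-60}<1.004\,V.
\end{equation}

\subsection*{Proof of part (i)}

Put $\chi_M=1$ if $M$ lies in some $F_i$ with $i\ge11$, and $\chi_M=0$ otherwise. We claim that
\begin{equation}\label{depth}
d_M\le\log(1.004\,V)-r(M)+1+\chi_M.
\end{equation}
Suppose that $M$ lies in $F_i$, whose capacity is $c_i\le2^{1-i}C$. In the skeleton, $F_i$ has depth at most $i+\chi_M$, and $M$ has depth $\log c_i-r(M)$ within $F_i$. So (\ref{depth}) follows from (\ref{C}).

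Suppose that $M$ is waiting, and put $r=r(M)$ and $h=\Lambda-r$. After Step 3 its stack has fewer than $b_r$ members. Hence $b_r>1$, which implies $h>64$ and $b_r<h/32$. By Lemma \ref{list},
\[
d_M\le17+3\log(h+1)+h/32\le h<\log V+1-r.
\]
This proves (\ref{depth}). The bound on $d_M$ in (i) follows, since $V\le\PG$ and $r(M)>\log P_M-1$.

We now average (\ref{depth}). The bundles $F_{11},F_{12},\dots$ have total capacity at most $2^{-9}C$. Their members therefore weigh at most $2^{-8}C<0.004\,\PG$, and the average of $\chi_M$ is below $0.004$.

Put $q_M=2^{r(M)}/V$ and $x_M=P_M/2^{r(M)}\in[1,2)$, and let $\mu=\sum_Mq_Mx_M=\PG/V$. By convexity, $x\log x\le2(x-1)$ on $[1,2]$. Hence
\begin{align*}
\sum_M\frac{P_M}{\PG}\bigl(\log V-r(M)\bigr)-\HP
&=\frac1\mu\sum_Mq_Mx_M\log x_M-\log\mu\\
&\le2-\frac2\mu-\log\mu\\
&\le1-\log e+\log\log e<0.0861.
\end{align*}
The maximum is attained at $\mu=2\ln2$ and equals Gallager's constant \cite{Gal}. Since $\log1.004<0.0058$, we conclude that
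\[
l-\HP<1+0.0861+0.0058+0.004<1.1.
\]

\subsection*{Proof of part (ii)}

\emph{Step 1.} When $M$ joins, its stack has position
\[
p\le\lfloor\log P_{\max}\rfloor-r(M)+1\le\log(4P_{\max}/P_M).
\]
By (\ref{stack}), the amortized cost is $O(\log\log(4P_{\max}/P_M))$.

When $M$ withdraws from a block, only subgroups containing $M$ change. The cost is at most $d_M<\log(\PG/P_M)+3.01$.

When $M$ withdraws from a stack, let $h=\Lambda-r(M)<\log(\PG/P_M)+1$, evaluated before the withdrawal. As shown above, the stack has fewer than $h/32$ members. By Lemma \ref{list}, the amortized cost is at most $h/32+O(\log h)\le h+O(1)$.

\emph{Step 2.} Suppose that a block of type $(r,b)$ and threshold $\tau\ge\Lambda$ is deleted. By the order of deletion, all sparse blocks present have threshold at most $\tau$. Lemma \ref{cap} gives
\[
C\le\tfrac{256}{255}V+2^{\tau-60}\le2^{\tau+3}.
\]
So $\log(C/(b2^r))\le128b+3$. If the block has members, their stack has position at most $\Lambda-r+1\le128b+1$. By Lemma \ref{forest} and (\ref{stack}), the amortized cost is $O(b)$.

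\emph{Step 3.} When a block of type $(r,b)$ is formed, we have $\Lambda-r\le64b$, and $C\le2^{\Lambda+2}$ by (\ref{C}). Popping the members, creating the $b-1$ internal nodes of the block, and adding it to the forest again have amortized cost $O(b)$.

Finally, suppose that there are $n_+$ joins and $n_-$ withdrawals. A deleted block with $b$ leaves has more than $b/256$ vacancies, and each withdrawal creates at most one vacancy. So the deleted blocks have at most $256n_-$ leaves in total. There are therefore at most $n_++256n_-$ pushes, and the blocks formed have at most this many leaves in total. Steps 2 and 3 thus cost $O(n_++n_-)$ altogether. Since $\log\log(4P_{\max}/P_M)\ge1$, adding the cost of Step 1 proves (ii). \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Wallner} D. Wallner, E. Harder, and R. Agee, ``Key management for multicast: Issues and architectures,'' RFC 2627, 1999.
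\bibitem{Wong} C. K. Wong, M. Gouda, and S. S. Lam, ``Secure group communications using key graphs,'' \emph{IEEE/ACM Trans. Networking}, vol. 8, 2000.
\bibitem{PB} R. Poovendran and J. S. Baras, ``An information-theoretic approach for design and analysis of rooted-tree-based multicast key management schemes,'' \emph{IEEE Trans. Inform. Theory}, vol. 47, no. 7, 2001.
\bibitem{SS} A. A. Sel\c{c}uk and D. Sidhu, ``Probabilistic optimization techniques for multicast key management,'' \emph{Computer Networks}, vol. 40, 2002.
\bibitem{SY} H. Sakai and H. Yamamoto, ``Asymptotically optimal tree-based group key management schemes,'' arXiv:cs/0507001, 2005.
\bibitem{Golin} M. Golin, J. Iacono, S. Langerman, J. I. Munro, and Y. Nekrich, ``Dynamic trees with almost-optimal access cost,'' arXiv:1806.10498, 2018.
\bibitem{Sedd} M. Seddighin and S. Seddighin, ``Fully dynamic Huffman coding in truly sublinear time,'' arXiv:2612.34503, 2026.
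\bibitem{HMT} Z. Shangguan, A. Yaish, and D. Malkhi, ``Authenticated data structures for dynamic workloads,'' arXiv:2608.25206, 2026.
\bibitem{JET} Y. Mao, Y. Sun, M. Wu, and K. J. R. Liu, ``Dynamic join-exit amortization and scheduling for time-efficient group key agreement,'' in \emph{Proc. IEEE INFOCOM}, 2004.
\bibitem{Szew} K. Szewczyk, ``A Gallager-type redundancy bound for binary Fano coding,'' arXiv:2607.04192, 2026.
\bibitem{KLMM} S. Kraj\v{c}i, C.-F. Liu, L. Mike\v{s}, and S. M. Moser, ``Performance analysis of Fano coding,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{Vui} J. Vuillemin, ``A data structure for manipulating priority queues,'' \emph{Commun. ACM}, vol. 21, 1978.
\bibitem{GMPR} L. J. Guibas, E. M. McCreight, M. F. Plass, and J. R. Roberts, ``A new representation for linear lists,'' in \emph{Proc. ACM STOC}, 1977.
\bibitem{AHU} A. V. Aho, J. E. Hopcroft, and J. D. Ullman, \emph{The Design and Analysis of Computer Algorithms}. Addison-Wesley, 1974.
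\bibitem{Gal} R. G. Gallager, ``Variations on a theme by Huffman,'' \emph{IEEE Trans. Inform. Theory}, vol. 24, 1978.
\end{thebibliography}

\end{document}
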